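# Gradient Flow Undoes the Orthogonal Initialization of Linear-Transition RNNs on Noisy Long-Memory Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A random orthogonal transition matrix is a standard remedy for vanishing gradients. We prove that training can remove the remedy before any use is made of it. We study RNNs with linear transitions, trained by gradient flow on the population squared error. The task may be any one in which a few relevant inputs lie among i.i.d. distractors and the centered target is independent of the last $T$ inputs.

Let $\varepsilon$ be the initial norm of the decoder, and let $T\ge C/\varepsilon^2$, with $C$ polynomial in the width. With high probability, training pushes the whole spectrum inside the unit circle by an amount independent of $T$. If also $\varepsilon\le 1/C$, the spectrum stays there, and the loss fails to beat the baseline by more than $e^{-\varepsilon T/C}$, for a time $e^{\varepsilon T/C}$.

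For the recall of one bit in this regime, the learning time is $e^{\Theta(\varepsilon T)}$. The same initialization learns in time independent of $T$ if the distractors are replaced by blanks. Constraining the matrix to remain orthogonal, or starting the decoder at zero, gives polynomial time.

## 1 Introduction

A recurrent network learns a dependency across $T$ steps through a gradient that has passed $T$ times through its transition matrix. If the matrix is contracting, this gradient is exponentially small (Bengio et al., 1994). One response is to place the spectrum on the unit circle, either at initialization (Saxe et al., 2014; Le et al., 2015) or throughout training (Arjovsky et al., 2016).

These methods are commonly compared on synthetic problems descended from those of Hochreiter & Schmidhuber (1997). Henaff, Szlam & LeCun (2016) wrote down a linear-transition network that solves the copy problem. They argued that a random orthogonal matrix is a good starting point because it is already close to this solution, and remarked that the construction extends to a version with random distractors. In their experiments this initialization learned the copy problem, whose gap is blank, very quickly. It did poorly on the adding problem, whose gap is noisy.

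Is it enough to start with a suitable transition matrix and a gradient that does not vanish? We show that it is not, for gradient flow on the squared error with a small nonzero decoder. Every mode of a random orthogonal matrix accumulates the distractors. The fastest way to lower the loss is to damp all the modes, and this is finished before the encoder has learned what to ignore.

Theorem 1 proves this for a general class of noisy tasks with centered targets, for linear or nonlinear encoders. Theorem 2 shows on one task that the resulting lower bound is tight, and identifies its causes. For the recall of one bit, with initial decoder norm $\varepsilon\le 1/C$ and delay $T\ge C/\varepsilon^2$, the time to reach loss $1/2$ is, with high probability, as follows.

| Setting | Training time |
|---|---|
| Random orthogonal initialization, noisy gap | $e^{\Theta(\varepsilon T)}$ |
| The same, with a blank gap | independent of $T$ |
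| Noisy gap, matrix kept orthogonal | $O(T^2)$ |
| Noisy gap, decoder started at zero | $O(T^8)$ |

In particular, orthogonal initialization and an orthogonal constraint are exponentially far apart.

The closest earlier result we know is that of Li et al. (2021). They prove exponentially long plateaus for linear RNNs that are assumed to start with short memory. Emami et al. (2021) prove a bias toward short memory from a stable initialization. In our setting there is initially no decay at all, and the point is to prove that training creates it. Shamir (2019) proves exponential training times for scalar deep linear networks, where the obstacle is a change of sign.

Zucchet & Orvieto (2024) show that, near the unit circle, the variance and sensitivity of the hidden state diverge and the eigenvalues dominate the gradient. Our Lemma 2 builds on this observation. Other analyses of the training dynamics include Hardt et al. (2018), Bordelon et al. (2025), Livi (2026) and Vastola & Rajan (2026). Vorontsov et al. (2017) compare orthogonality constraints experimentally, and Jing et al. (2017) study orthogonal networks on noisy tasks. We know of no previous proof that training drives a random orthogonal RNN into an exponentially long plateau.

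## 2 Architecture and Training

Norms are Euclidean or Frobenius unless marked otherwise. We write $V^\top$ for the transpose and $V^T$ for the $T$th power. Sequence positions are denoted by $i$ and training time by $t$.

### 2.1 LT-RNN

Following Henaff et al. (2016), a linear-transition RNN (LT-RNN) of width $d$ computes

$$h_i=\sigma(Ux_i)+Vh_{i-1},\qquad y_i=Wh_i,\qquad h_0=0 .$$

A bias is absorbed into the encoder $U$. The function $\sigma$ acts coordinatewise, is $1$-Lipschitz and vanishes at zero. Examples are the identity, tanh and the ReLU.

All weights are trained by gradient flow on a loss $L$:

$$(\dot V,\dot U,\dot W)=-\nabla L .$$

If $\sigma$ is not smooth, $\|\nabla_U\,\cdot\,\|$ stands for the local Lipschitz constant in $U$. We then allow any absolutely continuous trajectory that obeys the equations for $V$ and $W$, has $\|\dot U\|\le\|\nabla_UL\|$, and does not increase $L$.

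We put $\varepsilon=\|W_0\|$ and

$$\varrho=\|V-V_0\|+\|U-U_0\| .$$

A single number $B\ge2$ bounds all dimensions, $\|U_0\|$, $\varepsilon$, and the other quantities named below. The letters $C$ and $c$ denote positive constants for which $C$ and $1/c$ are at most an absolute power of $B$. They may change from line to line and **never depend on $T$ or $\varepsilon$**. The symbols $O$, $\Theta$ and $\asymp$ hide such constants.

### 2.2 Random orthogonal initialization

Let $d=2n$. Our basic condition on the transition matrix is:

**(I1)** $V_0$ is orthogonal, and its eigenvalues are non-real and pairwise at least $1/B$ apart.

**Lemma 1.** *Let $V_0$ be Haar distributed on $SO(d)$, let $Z$ be a fixed real positive semidefinite matrix, and let $0<\rho<1$. Except with probability at most an absolute constant times $d^2\rho$, the eigenvalues of $V_0$ are non-real and pairwise $\rho/2$ apart, and every unit eigenvector $q$ satisfies $q^*Zq\ge\rho^2\operatorname{tr}Z/(2d)$.*

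*Proof.* The $n$ eigenangles in $[0,\pi]$ form a determinantal process with kernel $\frac1\pi\big(1+2\sum_{k=1}^{n-1}\cos k\theta\cos k\theta'\big)$ (Meckes, 2019, Ch. 3). Their one- and two-point densities are therefore at most $d/\pi$ and $(d/\pi)^2$. With probability at least $1-d^2\rho$, they are $\rho$ apart from each other and from $0$ and $\pi$.

By conjugation invariance, each eigenvector can be written as $q=(a-\mathrm{i}a')/\sqrt2$ with $(a,a')$ a uniform orthonormal pair. If $z$ is a top unit eigenvector of $Z$, then $q^*Zq\ge\langle a,z\rangle^2\operatorname{tr}Z/(2d)$. The event $|\langle a,z\rangle|<\rho$ has probability at most an absolute constant times $\sqrt d\,\rho$. A union bound finishes the proof. ∎

We also record some consequences of (I1) for $\varrho\le c$. By the contour integral formula (Kato, 1966, Ch. II), the eigenvalues $\lambda_j$ of $V$ remain simple. They and their rank-one spectral projections $P_j$ are analytic in $V$, with derivatives of order at most two bounded by $C$. Moreover,

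$$V^k=\sum_{j=1}^d\lambda_j^kP_j,\qquad |1-\lambda_j|\ge c,\qquad |1-\lambda_j\bar\lambda_l|\ge c\quad(j\ne l).\tag{1}$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues in the upper half plane. Put $\ell_j=\log\lambda_j$, and call $\gamma_j=-\operatorname{Re}\ell_j$ the *damping* of mode $j$. Note that $|\gamma_j|\le C\varrho$.

At $V_0$ we have $\delta\ell_j=q_j^*Xq_j$, where $X=V_0^\top\delta V$ and $q_j$ is a unit eigenvector. In an orthonormal basis of the $j$th rotation plane, this equals

$$\tfrac12(X_{11}+X_{22})+\tfrac{\mathrm i}2(X_{21}-X_{12}).$$

The planes are mutually orthogonal. Hence

$$\text{the Gram matrix of }\ (\nabla\operatorname{Re}\ell_j,\ \nabla\operatorname{Im}\ell_j)_{j\le n}\ \text{ is }\ \tfrac12I+O(\varrho).\tag{2}$$

## 3 Tasks

### 3.1 Noisy Long-Memory Problems

A sequence has length $N$, with $T\le N\le2T$. Its last $T$ positions form the *gap*. We assume the following.

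- **Distractors.** There are i.i.d. vectors $\xi_1,\dots,\xi_N$ such that $x_i=\xi_i$ at all but at most $B$ positions. The exceptional positions may be random. All $x_i$ and $\xi_i$ have norm at most $B$.
- **Targets.** There are targets $Y_i$ at a fixed nonempty set $\mathcal O$ among the last $B$ positions. They satisfy $\|Y_i\|\le B$ and $\mathbb EY_i=0$.
- **Gap.** In the gap $x_i=\xi_i$, except that fixed positions among the last $B$ may carry fixed *cues*, such as a delimiter. The distractors in the gap are independent of the collection formed by the targets and all earlier $x_i,\xi_i$.

One example is the copy problem with random distractors in place of the waiting blanks, scored at the recall steps against centered targets. Another is the adding problem with both marks in the first half and the mean subtracted from the sum.

The loss and the baseline loss are

$$L=\frac1{|\mathcal O|}\sum_{i\in\mathcal O}\mathbb E\|y_i-Y_i\|^2,\qquad L_{\rm base}=\frac1{|\mathcal O|}\sum_{i\in\mathcal O}\mathbb E\|Y_i\|^2 .$$

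Let $\Sigma(U)$ be the covariance of $\sigma(U\xi_1)$. We require that every mode is initially read by the decoder and driven by the distractors:

**(I2)** Every unit eigenvector $q$ of $V_0$ satisfies $\|W_0q\|\ge\varepsilon/B$ and $q^*\Sigma(U_0)q\ge1/B$.

Fix any $W_0\ne0$ and any $U_0$ with $\Sigma(U_0)\ne0$. Apply Lemma 1 to $W_0^\top W_0$ and to $\Sigma(U_0)$. It shows that a Haar matrix satisfies (I1) and (I2) with probability $1-\delta$, once $B$ exceeds a polynomial in $d$, $1/\delta$ and $1/\operatorname{tr}\Sigma(U_0)$.

**Theorem 1.** *There is a constant $C$ with the following property. Consider a noisy long-memory problem and an initialization satisfying (I1) and (I2), with $\varepsilon>0$ and $T\ge C/\varepsilon^2$.*

*(a) At some training time $t_1\le\varepsilon$, the spectral radius of $V$ is at most $e^{-\varepsilon/C}$.*

*(b) If also $\varepsilon\le1/C$, then for all $t_1\le t\le e^{\varepsilon T/C}$ we have $\varrho\le C\varepsilon$ and $\varepsilon/C\le\gamma_j\le C\varepsilon$ for every $j$. Furthermore,*

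$$L(t)\ge L_{\rm base}-e^{-\varepsilon T/C}\qquad\text{for all }0\le t\le e^{\varepsilon T/C}.$$

The theorem also covers a decoder of any fixed size when $V$ and $U$ have a smaller learning rate. If their rate is $\beta\le1$ times that of $W$, then replacing $(W,Y_i)$ by $\sqrt\beta\,(W,Y_i)$ gives ordinary gradient flow for the loss $\beta L$. Theorem 1 applies with $\varepsilon=\sqrt\beta\,\|W_0\|$.

#### 3.1.1 a failure mechanism

We begin with an informal picture. Consider one rotation plane, with damping $\gamma\gg1/T$, on which the decoder has norm $\omega$. The distractors contribute about $\nu\omega^2/(2\gamma)$ to the loss, where $\nu$ is their variance in that mode. By (2), descent on this term alone gives

$$\dot\gamma=\frac{\nu\omega^2}{4\gamma^2},\qquad \dot\omega=-\frac{\nu\omega}{\gamma}.$$

Thus $4\gamma^2+\omega^2$ is conserved. The decoder decays to zero, and its initial size is converted into damping. The final damping is $\omega(0)/2$, whatever the strength of the noise. The only remaining signal comes from across the gap and has size $e^{-\gamma T}$.

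To make this precise we must control the interaction between modes, the loss of orthogonality, and the start of training, when the signal from across the gap is not yet small.

#### 3.1.2 the gradient

For $j\le n$, put

$$\omega=\|W\|,\qquad g_j=\gamma_j+\frac1T,\qquad g=\min_jg_j,\qquad\tau=e^{-gT/2}.$$

The main part of the loss will be

$$D=\sum_{j\le n}A_j\,\varphi(\gamma_j),$$

where

$$A_j=2\operatorname{tr}\big(WP_j\Sigma P_j^*W^\top\big),\qquad\varphi(\gamma)=\frac1{|\mathcal O|}\sum_{i\in\mathcal O}\sum_{k=0}^{i-1}e^{-2\gamma k}.$$

In this subsection we assume $T\ge C$, $\varrho\le c$, $\omega\le2B$ and $g\ge1/(2T)$.

Comparison with integrals gives $\varphi(\gamma_j)\asymp1/g_j$ and $-\varphi'(\gamma_j)\asymp1/g_j^2$. Since $P_j$ has rank one,

$$A_j=2\|WP_j\|^2\operatorname{tr}(P_j\Sigma P_j^*)/\|P_j\|^2 .$$

Condition (I2) and the identity $W=2\operatorname{Re}\sum_{j\le n}WP_j$ then give

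$$A_j\asymp\|WP_j\|^2,\qquad D\ge\frac{c\,\omega^2}{\varrho+1/T}.\tag{3}$$

**Lemma 2.** *Write $L=L_{\rm base}+D+E$. Then*

$$\|\nabla_WE\|\le C\big(\omega+T^{1/2}\tau\big),\qquad\|\nabla_{V,U}E\|\le C\big(\omega^2+\omega T^{3/2}\tau\big).$$

*Moreover, $L\ge L_{\rm base}-C\omega T^{1/2}\tau$.*

*Proof.* It suffices to treat one output $y=y_i$ with target $Y$. Let $\mu=\mathbb E\sigma(U\xi_1)$, and split $y=y^{\rm noise}+y^{\rm det}+y^{\rm msg}$ as follows.

- $y^{\rm noise}$ is the response to $\sigma(U\xi)-\mu$ at all positions other than cues. Let $y^{\rm old}$ be its part from before the gap.
- $y^{\rm det}$ is the response to $\mu$ at all positions, plus the response to $\sigma(Ux)-\mu$ at the cues.
- $y^{\rm msg}$ is the response to $\sigma(Ux)-\sigma(U\xi)$ before the gap. It has at most $B$ nonzero terms.

Independence and centering give

$$\mathbb E\|y-Y\|^2=\mathbb E\|Y\|^2+\mathbb E\|y^{\rm noise}\|^2+\|y^{\rm det}\|^2+F,$$

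$$F=\mathbb E\|y^{\rm msg}\|^2+2\,\mathbb E\langle y^{\rm msg},y^{\rm det}-Y\rangle+2\,\mathbb E\langle y^{\rm old},y^{\rm msg}-Y\rangle .$$

By (1), for $T/2\le k\le2T$, both $\lambda_j^k$ and $V^k$ are $O(\tau)$, with derivatives $O(T\tau)$. For $k\le B$, the matrix $V^k$ and its derivative are $O(1)$.

*The noise.* Apart from at most $B$ terms of lag at most $B$, which come from the cues, $\mathbb E\|y^{\rm noise}\|^2$ equals

$$\sum_{j,l=1}^d\operatorname{tr}\big(WP_j\Sigma P_l^*W^\top\big)\sum_{k=0}^{i-1}(\lambda_j\bar\lambda_l)^k .$$

The terms with $j=l$ give $D$ after averaging over $i$. For $j\ne l$, summing the geometric series and using (1) shows that the inner sum is $O(1)$, with derivative $O(1+T\tau)$. These terms and the cue terms therefore have gradient $O(\omega)$ in $W$ and $O(\omega^2(1+T\tau))$ in $(V,U)$.

*The deterministic part.* Apart from cue terms, $y^{\rm det}=W(I-V)^{-1}(I-V^i)\mu$. So $\|y^{\rm det}\|^2$ obeys the same two bounds.

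*The remaining terms.* All lags in $y^{\rm msg}$ lie in $[T/2,2T]$. Hence $y^{\rm msg}$ is $O(\omega\tau)$, with derivative $O(\tau)$ in $W$ and $O(\omega T\tau)$ in $(V,U)$. The vector $y^{\rm old}$ and its difference quotients are sums of at most $T$ independent centered terms. They obey the same bounds in $L^2$, multiplied by $T^{1/2}$. Since $y^{\rm msg}$, $y^{\rm det}$ and $Y$ are $O(1)$, Cauchy–Schwarz gives

$$\|\nabla_WF\|\le CT^{1/2}\tau,\qquad\|\nabla_{V,U}F\|\le C\omega T^{3/2}\tau .$$

This proves the gradient bounds. The last claim follows from

$$\mathbb E\|y-Y\|^2\ge\mathbb E\|Y\|^2-2\,\mathbb E\langle y,Y\rangle=\mathbb E\|Y\|^2-2\,\mathbb E\langle y^{\rm old}+y^{\rm msg},Y\rangle.\qquad∎$$

Now put

$$\Gamma=\sum_{j\le n}\frac{A_j}{g_j^2},\qquad R=\frac{\omega^2}g+\omega T^{3/2}\tau .$$

Each $A_j$ has gradient $O(\omega^2)$ in $(V,U)$ and $O(\omega)$ in $W$. Lemma 2 therefore gives

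$$\nabla_VL=\sum_{j\le n}A_j\varphi'(\gamma_j)\nabla\gamma_j+O(R),\qquad\|\nabla_UL\|\le CR .$$

Using (2), and the fact that $D$ is a quadratic form in $W$, we obtain four inequalities along the flow:

$$\|\dot V\|+\|\dot U\|\le C(\Gamma+R),\tag{4}$$

$$\dot\gamma_j\ge c\,A_j/g_j^2-C(\varrho\,\Gamma+R),\tag{5}$$

$$\|\dot W\|\le C\big(\omega/g+T^{1/2}\tau\big),\tag{6}$$

$$\tfrac{d}{dt}\omega^2\le-4D+C\big(\omega^2+\omega T^{1/2}\tau\big).\tag{7}$$

#### 3.1.3 proof of Theorem 1

**Part (a).** Let $0<\kappa\le a\le1$ be constants to be chosen, and assume $T^{-1/2}\le\kappa\varepsilon$. Until they are chosen, $c$ and $C$ do not depend on them. We compare each $g_j$ with

$$G(t)=(T^{-3}+a\varepsilon^2t)^{1/3},\qquad\dot G=\frac{a\varepsilon^2}{3G^2}.$$

Define $t_1$ by $G(t_1)=\kappa\varepsilon$. Then $t_1\le\kappa^3\varepsilon/a\le\varepsilon$.

Consider the maximal initial subinterval of $[0,t_1]$ on which

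$$g\ge G/2,\qquad\varrho\le c_1,\qquad\|W-W_0\|\le c_1\varepsilon.\tag{8}$$

Here $c_1$ is small enough that (3)–(7) apply and, by (I2), that $A_j\asymp\varepsilon^2$ for every $j$.

The functions $xe^{-x/2}$ and $x^2e^{-x/2}$ are bounded for $x\ge0$. Taking $x=gT$ gives

$$T^{1/2}\tau\le\frac{C}{g\sqrt T}\le\frac{C\kappa\varepsilon}G,\qquad T^{3/2}\tau\le\frac C{g^2\sqrt T}\le\frac{C\kappa\varepsilon}{G^2}.$$

Since $G\le\kappa B$, it follows that $\Gamma\le C\varepsilon^2/G^2$ and $R\le C\kappa\varepsilon^2/G^2$. We integrate (4) and (6), using $dt=3G^2\,dG/(a\varepsilon^2)$, and find

$$\varrho\le\frac{CG}a\le\frac{C\kappa\varepsilon}a,\qquad\|W-W_0\|\le\frac{CG^2}{a\varepsilon}\le\frac{C\kappa^2\varepsilon}a.\tag{9}$$

Whenever $g_j\le G$, inequality (5) now gives

$$\dot g_j\ge\Big(c_2-\frac{C\kappa}a\Big)\frac{\varepsilon^2}{G^2}$$

for a constant $c_2\le1$. Choose $a=c_2$. Then choose $\kappa$ so small that the bracket is at least $a/2$ and that (9) implies the last two conditions of (8) strictly.

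With these choices, $g_j-G$ increases whenever it is nonpositive. It starts at zero, so $g_j\ge G$ throughout. No condition in (8) is ever attained with equality, and the interval is therefore all of $[0,t_1]$. At time $t_1$,

$$g\ge\kappa\varepsilon,\qquad\varrho\le C\varepsilon,\qquad\omega\le2\varepsilon.\tag{10}$$

Since $1/T\le\kappa\varepsilon/2$, every $\gamma_j$ is at least $\kappa\varepsilon/2$. This proves (a).

**Part (b).** From now on, constants may depend on $\kappa$. Put $\bar g=\kappa\varepsilon/2$ and $t_2=e^{\bar gT/8}$. Consider the maximal initial subinterval of $[t_1,t_2]$ on which

$$g\ge\bar g,\qquad\varrho\le c_3,\qquad\omega\le3\varepsilon.\tag{11}$$

By (3), for $c_3$ small and $T\ge C$, the term $C\omega^2$ in (7) is at most $D$.

All integrals below run from $t_1$ to a time in this interval. Since $\bar gT\ge\sqrt T/2$ and $\varepsilon\ge T^{-1/2}$,

$$\int T^{3/2}\tau\,dt\le T^{3/2}e^{-3\bar gT/8}\le T^{-5}\le\varepsilon^{10}.$$

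Integrating (7) therefore gives, for $\varepsilon\le c$,

$$\omega^2+3\int D\,dt\le5\varepsilon^2.\tag{12}$$

This bound controls all further movement. We have $\Gamma\le CD/\bar g$ and $\omega^2/g\le CD/\bar g$. Thus $\int(\Gamma+R)\,dt\le C\varepsilon$, and (4) and (10) give $\varrho\le C\varepsilon$.

Substituting this back into (3) gives $\omega^2\le C\varepsilon D$, and hence $\int R\,dt\le C\varepsilon^2$. We drop the positive term in (5) and integrate:

$$g_j(t)\ge g_j(t_1)-C\int(\varrho\,\Gamma+R)\,dt\ge\kappa\varepsilon-C\varepsilon^2 .$$

For $\varepsilon\le c$, all three conditions of (11) hold strictly, so the interval reaches $t_2$. On it, $c\varepsilon\le\gamma_j\le C\varrho\le C\varepsilon$. By Lemma 2,

$$L\ge L_{\rm base}-CT^{1/2}e^{-\bar gT/2}\ge L_{\rm base}-e^{-c\varepsilon T}.$$

Since $L$ does not increase, the same bound holds before $t_1$. ∎

### 3.2 Recall Problem

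The simplest member of the class is a one-bit version of problem 2b of Hochreiter & Schmidhuber (1997). The first input is one of two equally likely symbols, encoding a bit $Y=\pm1$. It is followed by $T$ i.i.d. symbols from a disjoint alphabet, independent of $Y$. The last output should equal $Y$. Inputs are one-hot and $\sigma$ is the identity. We call the gap *blank* if its alphabet has one symbol.

Write $W=w^\top$, and write the embeddings of the two message symbols as $\bar u\pm s$. The last output is $Yf+w^\top z$, where

$$f=w^\top V^Ts,\qquad z=V^T\bar u+\sum_{k=0}^{T-1}V^kU\xi_{T+1-k}.$$

Since $z$ is independent of $Y$,

$$L=(1-f)^2+J,\qquad J=\mathbb E(w^\top z)^2,\qquad L_{\rm base}=1 .$$

Every orthogonal $V$ belongs to a network of zero loss. It suffices to set $\bar u$ and the distractor embeddings to zero and to take $w=V^Ts/\|s\|^2$.

#### 3.2.1 a solution mechanism

On this problem, the only obstacle is getting below the baseline. Once the loss is below it, the encoder amplifies the message and suppresses the distractors, whatever happens to the spectrum. The proof uses norm identities of the kind familiar from homogeneous networks (Du et al., 2018).

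Put $p=\|s\|^2$ and $m=\|U\|^2-2p$. The flow gives $\dot s=-\frac12\nabla_sL=(1-f)(V^T)^\top w$. The remaining encoder coordinates have squared norm $m$. They enter the loss only through $J$, which is homogeneous of degree two in them. Hence

$$\dot p=2f(1-f),\qquad\dot m=-4J,\qquad-\dot L\ge\tfrac12\|\nabla_sL\|^2\ge\frac{2f^2(1-f)^2}p.\tag{13}$$

**Lemma 3.** *Suppose that $L(t_0)\le1-\Delta$ with $\Delta>0$, and put $P=\|U(t_0)\|^2$. For $0<\eta\le1$, the loss is at most $\eta$ by time $t_0+25P\eta^{-3/2}\Delta^{-4}$.*

*Proof.* Consider the times after $t_0$ at which $L>\eta$. Let $r=1-\sqrt L$. This quantity is nondecreasing, lies in $[\Delta/2,1]$, and satisfies $r\le f$.

Call a time *noisy* if $J>L/2$. By (13), $\int J\,dt\le P/4$, so the noisy times have measure at most $P/(2\eta)$.

At all other times $(1-f)^2\ge L/2$, and (13) gives

$$\dot r\ge\frac{f^2(1-f)^2}{p\sqrt L}\ge\max\Big\{\frac{r|\dot p|}{3p},\ \frac{r^2\sqrt\eta}{2p}\Big\}.$$

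By the first bound, $p/r^3$ does not increase at these times. At noisy times its derivative is at most $4/\Delta^3$, because $\dot p\le1/2$. Therefore

$$p\le p/r^3\le6P/(\eta\Delta^3).$$

By the second bound, $1/r$ decreases at rate at least $\eta^{3/2}\Delta^3/(12P)$ at times that are not noisy. It starts at no more than $2/\Delta$, so these times have measure at most $24P\eta^{-3/2}\Delta^{-4}$. Adding the two measures proves the lemma. ∎

## 4 Impact of Initialization, Noise and Constraints

For the blank gap we need one more genericity condition. Put $v_j=\lambda_j^T\,w^\top P_js$, so that $f=2\sum_{j\le n}\operatorname{Re}v_j$.

**(I3)** Initially, $|\operatorname{Im}v_j|\ge\varepsilon/B$ for every $j\le n$.

Initially, $\operatorname{Im}v_j$ is the inner product of $w_0$ with a vector of norm $|q_j^*s_0|/\sqrt2$. Suppose that $V_0$ is Haar and that $w_0$ has an independent uniform direction. Lemma 1 with $Z=s_0s_0^\top$, together with the spherical estimate in its proof, gives (I3) with probability $1-\delta$. This holds for each $T$, with $B$ polynomial in $d$, $1/\delta$ and $1/\|s_0\|$.

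**Theorem 2.** *There is a constant $C$ with the following property. Consider the recall problem with $V_0$ orthogonal, $\|s_0\|\ge1/B$, $0<\varepsilon\le1/C$ and $T\ge C/\varepsilon^2$. For $0<\eta\le1/2$, let $t_\eta$ be the first time at which $L\le\eta$.*

*(a) If (I1) and (I2) hold, then $e^{\varepsilon T/C}\le t_\eta\le e^{C\varepsilon T}\eta^{-3/2}$.*

*(b) If the gap is blank and (I1) and (I3) hold, then $t_\eta\le C\varepsilon^{-4}\eta^{-3/2}$.*

*(c) If $V$ follows the Riemannian gradient flow on the orthogonal group, or is frozen, then $t_\eta\le CT^2/\eta$ for any gap alphabet.*

*(d) If $w_0$ is replaced by zero and $V$ is unconstrained, then $t_\eta\le CT^8\eta^{-3/2}$ for any gap alphabet.*

### 4.1 Noisy Gap

The lower bound in (a) follows from Theorem 1. For the upper bound we work in the time window of Theorem 1(b). Write

$$L=1-2w^\top X+w^\top Hw,\qquad X=V^Ts,\qquad H=XX^\top+\mathbb Ezz^\top .$$

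In this window $\|H\|\le CT^2$. We also have $H\succeq I$. Indeed, $E$ vanishes at $W=0$, so Lemma 2 gives $|E|\le C$ for a decoder of unit norm. Averaging the loss at $\pm w$ and using (3) gives $w^\top Hw\ge c/\varepsilon-C\ge1$ for every unit $w$.

Next, $\|s\|\ge1/(2B)$ and $\|V^{-T}\|\le Ce^{C\varepsilon T}$, where $V^{-T}$ denotes $(V^T)^{-1}$. So $\|X\|\ge ce^{-C\varepsilon T}$. Since $\varepsilon T\ge\sqrt T$ absorbs polynomial factors, there is a fixed $\Delta=e^{-C\varepsilon T}$ such that, throughout the window,

$$\min_wL=1-X^\top H^{-1}X\le1-2\Delta .$$

It follows that

$$-\dot L\ge\|\nabla_wL\|^2\ge4\big(L-\min_wL\big)\ge4(L-1+2\Delta).$$

Thus $L\le1-\Delta$ within time $\frac14\log(CT^2/\Delta)\le T$ after $t_1$, which is inside the window. At that time $\|U\|\le C$, and Lemma 3 proves (a).

### 4.2 Blank Gap

Henaff et al. (2016) suggested that, with a blank gap, a small adjustment of the eigenvalues is enough. We show that such an adjustment takes the loss below the baseline.

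Run the flow while $f<\varepsilon/B$ and the following conditions hold:

- $|\operatorname{Im}v_j|\ge\varepsilon/(2B)$ and $|v_j|\le3B\varepsilon$ for every $j$.
- $(V,U,w)$ is within $\varepsilon^2$ of its initial value.

During this stage $|w^\top P_js|\asymp\varepsilon$, by (I3), and so $|\lambda_j^T|\asymp1$. If $u$ is the embedding of the blank, then

$$z=V^T\bar u+(I-V)^{-1}(I-V^T)u .$$

This vector is $O(1)$, with derivative $O(T)$ in $V$. Hence $J=O(\varepsilon^2)$, $\nabla_VJ=O(T\varepsilon^2)$ and $\|\dot w\|+\|\dot U\|\le C$. Also $f=O(\varepsilon)$ and

$$\nabla_Vf=2T\sum_{j\le n}\big(\operatorname{Re}v_j\,\nabla\operatorname{Re}\ell_j-\operatorname{Im}v_j\,\nabla\operatorname{Im}\ell_j\big)+O(\varepsilon).$$

Therefore $\dot V=2\nabla_Vf+O(T\varepsilon^2)$. By (2) and $T\varepsilon^2\ge1$,

$$\dot\ell_j=2T\bar v_j+O(T\varepsilon^2),\qquad\dot v_j=2T^2|v_j|^2+O(T^2\varepsilon^3).$$

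Every $\operatorname{Re}v_j$ thus increases at rate at least $cT^2\varepsilon^2$, so the stage lasts at most $C/(T^2\varepsilon)$. In that time:

- each $\operatorname{Im}v_j$ changes by $O(\varepsilon^2)$;
- each $\operatorname{Re}v_j$ increases by at most $B\varepsilon$, because all of them increase and $f(0)\ge-B\varepsilon$;
- the weights move by at most $C/T<\varepsilon^2$.

So the stage can end only because $f\ge\varepsilon/B$. It is empty if this already holds at the start. In either case, at its end,

$$L\le1-2\varepsilon/B+C\varepsilon^2\le1-\varepsilon/B .$$

Lemma 3 proves (b).

### 4.3 Orthogonal Constraint

The equations for $U$ and $w$ are unchanged, and the motion of $V$ does not increase $L$. So (13) still holds, and $\int\|\nabla_wL\|^2dt\le L(0)\le CT^2$.

Since $\frac d{dt}\|w\|^2=4f(1-f)-4J$, the quantity $2p-\|w\|^2$ is nondecreasing. As $\varepsilon\le\|s_0\|$, this gives $p\ge\|s_0\|^2/2$ for all time.

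Orthogonality gives $\|V^Ts\|^2=p$ and $\|z\|^2\le(T+1)^2m\le CT^2$. From

$$\nabla_wL=-2(1-f)V^Ts+2\,\mathbb E\big[(w^\top z)z\big]$$

and Cauchy–Schwarz, we obtain

$$p(1-f)^2\le\tfrac12\|\nabla_wL\|^2+CT^2J .$$

By (13), $\int J\,dt\le C$. Hence $\int_0^\infty L\,dt\le CT^2$. Since $L$ does not increase, $L(t)\le CT^2/t$, which proves (c).

### 4.4 Zero Decoder

Initially $L=1$ and $\|\nabla L\|=2\|s_0\|$. Within distance $1/T$ of the initial weights, we have $\|w\|\le1/T$ and $\|V^k\|_{\rm op}\le e$ for $k\le T$. There the output is $O(1)$, its first derivatives are $O(T)$ and its second derivatives are $O(T^2)$. So the Hessian of $L$ is $O(T^2)$.

For a time $c/T^2$, the flow therefore stays in this ball, with $\|s_0\|\le\|\nabla L\|\le4\|s_0\|$. At the end of this time $L\le1-c/T^2$. Lemma 3 proves (d) and completes the proof of Theorem 2. ∎

## 5 Conclusion

For LT-RNNs trained by gradient flow on the squared error, a random orthogonal initialization does not by itself prevent vanishing gradients. On the noisy tasks studied here, the small initial output of the decoder is converted into damping of every mode, and learning then takes exponential time. For the recall of one bit, this happens although the initial transition matrix belongs to an exact solution. Replacing the distractors by blanks makes the learning time independent of the delay. Success on a benchmark with a blank gap can therefore say very little about the same benchmark with noise.

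The results have the following limits.

- The exponential lower bound needs a decoder that is polynomially small in the width, or a correspondingly small learning rate for $V$ and $U$. For larger decoders we prove only the initial contraction.
- We do not treat cross-entropy, stochastic gradients or adaptive methods. The experiments of Henaff et al. (2016) used RMSProp and did not confine the marks to the first half, so our theorems do not directly cover them.
- The upper bounds are proved only for the recall problem.
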